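\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\db}{\bar d}
\newcommand{\Db}{\overline D}

\title{Clustering signed correlation networks:\\ block model limits and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse signed networks are often built by keeping the significant entries of a sample correlation matrix. They are analyzed, however, under the Signed Stochastic Block Model (SSBM), whose edges are independent. We determine when this replacement is justified and what happens when it is not. We consider $n$ time series of length $T\gg\ln n$ in Gaussian noise, tested at level $d/n$, with $d$ between a constant and any power of $\ln n$. If $T\gg d\ln n$ and the signal-to-noise ratio is bounded, the network is within relative entropy $o(n)$ of an explicit SSBM, for any fixed number of clusters of any sizes.

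For two clusters with signals $\pm\mu$, we find the exact weak recovery threshold for all $T\gg\ln n$. When $|\mu|$ is bounded away from zero, the threshold is $d\sinh\beta\tanh\beta=1$, where $\beta=(1+|\mu|^2)\sqrt{2\ln n/T}$. Every estimator fails below it, and a polynomial-time algorithm succeeds above it. For $T\asymp d\ln n$ it lies strictly below the SSBM threshold. It is also not monotone in $T$: at a fixed correlation and significance level, longer series can make clustering impossible.
\end{abstract}

\section{Introduction}

\paragraph{Signed networks from time series.}
A common way to cluster time series is to test every pairwise correlation, keep the significant ones with their signs, and cluster the resulting sparse signed graph. Cucuringu, Singh, Sulem and Tyagi \cite{CSST21} name this procedure as a main motivation for their regularized spectral methods. Their guarantees, like the earlier ones in \cite{CDGT19}, are proved for the SSBM.

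\paragraph{Dependent edges.}
A correlation network is not an SSBM. Its $\binom n2$ entries are functions of only $nT$ numbers, and $T$ may be far smaller than $n$. Even without any signal, triangle counts reveal the dependence when $T\ll(d\ln n)^3$ \cite{BDER16,LMSY22}. This raises two questions. Does the SSBM nevertheless describe what the network says about the clusters? And how strong must the correlations be for the clusters to survive thresholding? We answer the first question for any fixed number of clusters, and the second exactly for two clusters.

\paragraph{Paper outline.}
Section \ref{sec:setup} defines the models and Section \ref{sec:results} states the results. Section \ref{sec:sphere} proves a decoupling theorem for signed graphs on a sphere, and Section \ref{sec:network} applies it to correlation networks. Section \ref{sec:two} proves the sharp threshold. Section \ref{sec:conclusion} discusses limitations. The Appendix collects standard estimates and the cited tools.

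\subsection{Notation}
A signed graph is a symmetric matrix $A\in\{0,\pm1\}^{n\times n}$ with zero diagonal. Its degree matrix is $\Db=\operatorname{diag}(\sum_j|A_{ij}|)$, and $\dist(A,A')$ is the number of pairs on which $A$ and $A'$ differ. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\KL$ for relative entropy.

Limits are taken as $n\to\infty$, and $L=\ln n$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. A quantity is \emph{negligible} if it is $O(L^{-B})$ for every fixed $B$. Finally, $\Phi_N(t)=\Prob[\ip{\xi}{\xi'}\ge t]$, where $\xi,\xi'$ are independent and uniform on $S^{N-1}$.

\subsection{Related literature on signed clustering and correlation networks}

\paragraph{Signed clustering.}
With two clusters, the SSBM is the censored block model. Its weak recovery threshold is $np(1-2\eta)^2=1$, where $p$ is the edge density and $\eta$ is the flip probability \cite{LMX15,SKLZ15,SM22}. The Bethe Hessian, a close relative of the regularized Laplacian, is analyzed for unsigned block models in \cite{SZ25,DM26}. All of these results assume independent edges.

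\paragraph{Correlation networks and geometric graphs.}
Hero and Rajaratnam \cite{HR11} study false discoveries in correlation screening. Liao, Couillet and Mahoney \cite{LCM21} analyze spectral clustering of a thresholded Gram matrix when $T\asymp n$ and a constant fraction of the entries is kept.

Without signal, the positive edges form a spherical random geometric graph. It is close to an Erd\H os--R\'enyi graph in total variation at bounded degree once $T$ exceeds a large power of $\ln n$ \cite{LMSY22}, and \cite{DMSWX26} finds the sharp condition at polynomial degrees. Bangachev and Bresler \cite{BB24} couple the two graphs up to a vanishing fraction of the edges when $T\gg\max\{d\ln^4n,\ln^5n\}$.

The closest work with clusters is that of Li and Schramm \cite{LS23}, on an unsigned model that thresholds unnormalized inner products. They analyze spectral clustering when the dimension is below the degree, up to logarithms. They anticipate block model behaviour in higher dimension and leave lower bounds open. Fernandez and Zhu \cite{FZ26} study exact recovery in the same model. We know of no earlier sharp weak recovery threshold for the clusters of a sparse model of this kind.

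\paragraph{Ideas taken from earlier work.}
Reducing a graph problem to non-reconstruction on a tree follows \cite{MNS15}, and \cite{EMP22} considers this route in a geometric setting. Revealing one vertex at a time and controlling the latent vectors through local trees follows \cite{LMSY22}. The matrix in our algorithm is a signed version of one in \cite{MRW24}, and the computation of its quadratic form parallels \cite{SZ25}. The second moment argument adapts \cite{BMNN16,PWBM18}.

\subsection{Summary of the main contributions}
\begin{enumerate}[label=(\roman*)]
\item We derive the SSBM from time series (Theorem \ref{thm:limit}). For any fixed number of clusters, the two models carry the same information per node about the clustering.
\item We find the weak recovery threshold for two clusters (Theorem \ref{thm:threshold}), including the regime $T\lesssim d\ln n$ in which the SSBM gives the wrong answer.
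\item Both results rest on a decoupling theorem for spherical graphs with pair-dependent thresholds (Theorem \ref{thm:decouple}). Its spectral hypothesis has constant exactly one, which is needed for (ii).
\end{enumerate}

\section{Problem setup}\label{sec:setup}

\subsection{The signed correlation network}
Fix $k$. Let $\sigma:[n]\to[k]$ be a clustering and let $\mu_1,\dots,\mu_k\in\R^T$ be arbitrary signals. The series are
\[
x_i=\mu_{\sigma(i)}+z_i,\qquad z_1,\dots,z_n\ \text{independent }N(0,I_T),
\]
and their sample correlations are $R_{ij}=\ip{x_i}{x_j}/(|x_i||x_j|)$. Given levels $d^\pm$, define $r^\pm$ by $\Phi_T(r^\pm)=d^\pm/n$. We observe only the signed graph
\[
A_{ij}=\one\{R_{ij}\ge r^+\}-\one\{R_{ij}\le -r^-\},\qquad i\ne j,
\]
whose law we denote by $\Prob_\sigma$. Thus $d^\pm/n$ are the two one-sided $p$-value cutoffs. Put
\[
d=d^++d^-,\qquad c=\sqrt{2L/T},\qquad \beta=c\,\big(1+\max_a|\mu_a|^2\big).
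\]
Throughout we assume, for a constant $K\ge1$, that
\begin{equation}\label{eq:standing}
T/L\to\infty,\qquad 1/K\le d^\pm\le L^K,\qquad \beta=O(1).
\end{equation}
In particular $c\to0$. In Theorem \ref{thm:limit} we also allow $d^-=0$, which gives an unsigned graph; all terms referring to negative edges are then omitted.

\begin{remark}
Centering the series replaces $T$ by $T-1$ and centers the signals, so Pearson's coefficient is covered. The factor model $x_i=\sqrt\rho\,f_{\sigma(i)}+\sqrt{1-\rho}\,z_i$ is covered by conditioning on the factors. For standard Gaussian factors and a small within-cluster correlation $\rho$, it has $|\mu_a|^2\approx\rho T$.
\end{remark}

\subsection{The Signed Stochastic Block Model}
Let $\Q_\sigma$ be the law of the signed graph with independent entries and
\begin{equation}\label{eq:ssbm}
\Q_\sigma[A_{ij}=\pm1]=\frac{d^\pm}{n}\exp\big(\pm c\,\ip{\mu_{\sigma(i)}}{\mu_{\sigma(j)}}\big).
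\end{equation}
This family contains the SSBM of \cite{CDGT19,CSST21} with edge density $p$ and flip probability $\eta\in(0,1/2)$, for every $k$ and all cluster sizes. Indeed, take orthogonal signals with $c|\mu_a|^2=\ln\frac{1-\eta}{\eta}$, and levels $d^+=np\eta$ and $d^-=np(1-\eta)$.

\section{Summary of main results}\label{sec:results}

\subsection{The block model limit}
The quantity $d\beta^2$ plays the role of a signal-to-noise ratio. It is automatically bounded when $d$ is bounded.

\begin{theorem}[Block model limit]\label{thm:limit}
Suppose that $d\beta^2=O(1)$ and $T/(d\ln n)\to\infty$. Then, uniformly in $\sigma$,
\[
\KL(\Prob_\sigma\,\|\,\Q_\sigma)=o(n),
\]
and $A\sim\Prob_\sigma$ can be coupled with $A'\sim\Q_\sigma$ so that $\E\dist(A,A')=o(n\sqrt d)$.
\end{theorem}

At bounded degree, any method that tolerates $o(n)$ edge changes in the SSBM therefore works on the correlation network as soon as $T\gg\ln n$.

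\begin{corollary}[Equal information]\label{cor:info}
Under the same hypotheses, draw $\sigma$ from any prior, and let $\Prob,\Q$ be the two joint laws of $(\sigma,A)$. Then the mutual informations and the posteriors satisfy
\[
I_{\Prob}(\sigma;A)=I_{\Q}(\sigma;A)+o(n),\qquad
\E_{\Prob}\,\KL\big(\Prob[\sigma\in\cdot\mid A]\,\big\|\,\Q[\sigma\in\cdot\mid A]\big)=o(n).
\]
\end{corollary}

\subsection{The threshold for two clusters}
Let $x_i=\sigma_i\mu+z_i$ with independent uniform labels $\sigma_i\in\{\pm1\}$, and let $d^+=d^-=d/2\ge1$. An estimator $\hat\sigma(A)\in\{\pm1\}^n$, which may use the model parameters, achieves \emph{weak recovery} if $\liminf\E|\ip{\sigma}{\hat\sigma}|/n>0$. Put
\[
\Lambda=d\,\sinh\beta\,\tanh\beta,\qquad\text{where now}\quad\beta=(1+|\mu|^2)\sqrt{2\ln n/T}.
\]

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Assume \eqref{eq:standing}.
\begin{enumerate}[label=(\roman*)]
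\item If $\limsup\Lambda<1$, or if $|\mu|\to0$, then every estimator has $\E|\ip\sigma{\hat\sigma}|=o(n)$.
\item If $\liminf\Lambda>1$ and $\liminf|\mu|>0$, then a randomized polynomial-time algorithm achieves weak recovery.
\end{enumerate}
\end{theorem}

Three comments help to interpret the formula.
\begin{enumerate}
\item The threshold of the block model \eqref{eq:ssbm} has the same form, with $c|\mu|^2$ in place of $\beta$. The extra $1$ in $\beta$ is the variance of the noise in the direction of $\mu$. All edges at a node share this noise. It strengthens the rank-one component of the network, and that component remains correlated with $\sigma$.
\item Write $|\mu|^2=\rho T$. For large $d$ and small $\beta$, the equation $\Lambda=1$ becomes
\[
\rho=\frac{1}{\sqrt{2dT\ln n}}-\frac1T .
\]
The block model predicts only the first term.
\item The condition $T\gg d\ln n$ in Theorem \ref{thm:limit} cannot be weakened when $d\to\infty$. If $T/(d\ln n)$ has a finite positive limit, there are signals for which the relative entropy is at least $\delta n$ (Remark \ref{rem:sharp}).
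\end{enumerate}

\begin{corollary}[Longer series can hurt]\label{cor:hurt}
Let $d\to\infty$ and $|\mu|^2=\rho T$. Suppose that $2\rho d\ln n\to\alpha\in(0,1/4)$ and $\rho T\to x\in(0,\infty)$. Let $x_-<1<x_+$ be the roots of $\alpha(1+x)^2=x$. Weak recovery is possible if $x<x_-$, impossible if $x_-<x<x_+$, and possible again if $x>x_+$.
\end{corollary}

\begin{proof}
Here $T\asymp dL$, $\beta\to0$ and $\Lambda\to\alpha(1+x)^2/x$.
\end{proof}

\subsection{Decoupling of signed spherical graphs}
Let $N/L\to\infty$. In this subsection and in Section \ref{sec:sphere}, put $c=\sqrt{2L/N}$. Give each of at most $n$ vertices an independent uniform vector $\xi_i\in S^{N-1}$. Join $i$ and $j$ by an edge of sign $\pm$ if $\pm\ip{\xi_i}{\xi_j}\ge t^\pm_{ij}$, and then retain each edge independently with probability $\zeta\in(0,1]$. Call the result $A$. Put
\[
p^\pm_{ij}=\zeta\,\Phi_N(t^\pm_{ij}),\qquad p_{ij}=p_{ij}^++p_{ij}^-,\qquad P=(p_{ij}),\quad p_{ii}=0.
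\]

\begin{theorem}[Decoupling]\label{thm:decouple}
Fix $K\ge1$ and $\varepsilon>0$. Suppose that $L^{-K}\le np_{ij}^\pm\le n\Phi_N(t_{ij}^\pm)\le L^K$ for all $i\ne j$ (negative edges may also be absent altogether), and that
\[
c^2\max_i\sum_jp_{ij}\le L^{1/4},\qquad c^2\|P\|\le1-\varepsilon .
\]
Let $\Q$ be the product of the marginal laws of the entries of $A$. Then $\KL(\operatorname{Law}(A)\,\|\,\Q)/n$ is negligible.
\end{theorem}

\section{Analysis of signed spherical graphs}\label{sec:sphere}

We prove Theorem \ref{thm:decouple} by showing that the edges at one vertex are almost independent of the rest of the graph. Section \ref{sec:nonedges} removes the influence of non-edges. Section \ref{sec:tree} shows that a tree forgets the vector at its root. Section \ref{sec:combine} combines the two.

By Lemma \ref{lem:caps}, all thresholds are $(1+o(1))c$. Put
\[
\Delta=2L^K,\qquad D=\frac{\sqrt L}{c^2}=\frac{N}{2\sqrt L},\qquad \ell=\lceil(\ln L)^2\rceil,
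\]
and let $e_{ij}=\Prob[A_{ij}\ne0\mid\xi_i,\xi_j]$.

For a signed forest $F$, let $\nu_F$ be the law of all the vectors, conditioned on the presence of the signed edges of $F$. Under $\nu_F$, each component may be rooted at any of its vertices. The root vector is uniform, and a child of a vertex with vector $x$ has vector
\begin{equation}\label{eq:child}
y=\tau x+\sqrt{1-\tau^2}\,w .
\end{equation}
Here $w$ is a uniform unit vector orthogonal to $x$. The variable $\tau$ is independent of $x$ and $w$, and is distributed as an inner product conditioned to pass the threshold of that edge. Vectors outside $F$ are independent and uniform. Call $F$ \emph{small} if it has at most $\exp(L^{1/4})$ vertices and maximum degree at most $D$.

\subsection{The influence of non-edges}\label{sec:nonedges}

\begin{lemma}\label{lem:nonedges}
Let $F$ be a small signed forest with vertex set $W$, and let $I\subset W$ meet every edge of $F$. Let $\mathcal E$ be the event that the signed edges of $A$ meeting $I$ are exactly those of $F$. For every $[0,1]$-valued function $g$ of $(\xi_j)_{j\notin I}$,
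\[
\E[g\,\one_{\mathcal E}]\ \ge\ \Q[\mathcal E]\,\big(\nu_F(g)-e^{-\delta\sqrt L}\big).
\]
\end{lemma}

\begin{proof}
\textbf{1. Non-edges inside $W$.}
Let $G$ be the event that $|\ip{\xi_i}{\xi_j}|\le c/2$ for all distinct $i,j\in W$ that are not adjacent in $F$. Root the component of $i$ at $i$. By Lemma \ref{lem:caps} and \eqref{eq:tail}, each step \eqref{eq:child} has $|\tau|\le2c$ and $|\ip{\xi_i}w|\le c/4$, except with probability $n^{-\delta}$. Induction along paths then gives $|\ip{\xi_i}{\xi_j}|\le4c^2+c/4\le c/2$ at distance two or more. Pairs in different components are covered by \eqref{eq:tail}. Since $|W|=n^{o(1)}$, we have $\nu_F(G^c)\le n^{-\delta}$.

\textbf{2. Interpolating measures.}
For $J\subset I$, define a probability measure $\nu^J$ as follows. Draw $\xi_W$ from $\nu_F$. Then draw the $\xi_j$, $j\notin W$, independently with densities $\prod_{v\in J}(1-e_{vj})/Z_j^J$, where $Z^J_j$ is the normalizing constant. Thus $\nu^\emptyset=\nu_F$. We have $Z^J_j\ge1-\sum_{v\in I}p_{vj}$ and $\sum_{v\in I}p_{vj}\le n^{-1+o(1)}$. Using $e^{-y-y^2}\le1-y\le e^{-y}$ for $0\le y\le1/2$, we obtain
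\[
\prod_{j\notin W}\frac{Z_j^I}{\prod_{v\in I}(1-p_{vj})}\ge1-n^{-1/2}.
\]
The measure $\Prob[\mathcal E,\ \xi\in\cdot\,]/\Q[\mathcal E]$ has density $\prod(1-e_{ij})/(1-p_{ij})$ with respect to $\nu_F$. The product runs over the pairs that meet $I$ and are not edges of $F$. On $G$, the factors with $i,j\in W$ are at least one. Hence
\[
\E[g\one_{\mathcal E}]\ge\Q[\mathcal E]\,\big(\nu^I(g)-n^{-\delta}\big).
\]
It remains to prove the following claim, and to apply it $|I|\le\exp(L^{1/4})$ times. For $v\in I\setminus J$, the laws of $(\xi_j)_{j\ne v}$ under $\nu^J$ and $\nu^{J\cup\{v\}}$ are within $e^{-\delta\sqrt L}$ in total variation.

\textbf{3. The neighbours of $v$ do not determine $\xi_v$.}
Let $s$ be the distance from $\xi_v$ to the span of the vectors $y_a$ of its neighbours in $F$. Root the component at $v$ and write $y_a=\tau_a\xi_v+\sqrt{1-\tau_a^2}\,w_a$. There are at most $D=o(N)$ neighbours. So, except with probability $n^{-\delta}$, all $|\tau_a|\le2c$ and the matrix with columns $w_a$ has least singular value at least $1/2$ (Appendix \ref{app:tools}). In that case $\sum_a\tau_a^2\le4\sqrt L$, and for all coefficients $\alpha_a$,
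\[
\Big|\xi_v-\sum_a\alpha_ay_a\Big|^2\ge\Big(1-\sum_a\alpha_a\tau_a\Big)^2+\frac{|\alpha|^2}8 .
\]
Either the first term is at least $1/4$, or $|\alpha|^2\ge1/(16\sqrt L)$. Hence $s^2\ge1/(128\sqrt L)$.

\textbf{4. A second moment.}
Condition on $\xi_{W\setminus v}$ and on the projection $x_0$ of $\xi_v$ onto that span. Then $\xi_v=x_0+sw$, where $w$ is a uniform unit vector in the orthogonal complement, which has dimension at least $N/2$.

Under $\nu^J$, the vectors outside $W$ have a product law $\bigotimes_j m_j$ that does not depend on $w$. Each $m_j$ has density at most $1+o(1)$. Under $\nu^{J\cup\{v\}}$, their density relative to this product is $\E_w\prod_j(1-e_{vj})/(1-m_j(e_{vj}))$. Let $x,x'$ be two independent copies of $\xi_v$, and let $e_j,e_j'$ be the corresponding functions of $\xi_j$. The second moment of the density is
\begin{equation}\label{eq:chi}
\E_{x,x'}\prod_j\Big(1+\frac{\operatorname{Cov}_{m_j}(e_j,e'_j)}{(1-m_j(e_j))(1-m_j(e'_j))}\Big)
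\le\E_{x,x'}\exp\Big(2\sum_j\int e_je_j'\Big),
\end{equation}
where the integrals are with respect to the uniform measure.

The exponent never exceeds $2\sum_jp_{vj}\le NL^{-3/4}$. The event $|\ip w{w'}|>1/2$ has probability at most $2e^{-N/16}$, so it contributes at most $1/n$ to \eqref{eq:chi}.

Outside this event, $|\ip x{x'}|\le1-s^2/2$, and so $|x\pm x'|\le2/(1+s^2/8)$. Let $t=\min\{t_{vj}^+,t_{vj}^-\}$. If $e_je_j'\ne0$, then $|\ip{\xi_j}{x\pm x'}|\ge2t$ for one of the two signs. Lemma \ref{lem:caps}(b) gives
\[
\int e_je'_j\le4\Phi_N\big(t(1+s^2/8)\big)\le\frac{4L^K}n\,e^{-Ls^2/5}.
\]
When $s^2\ge1/(128\sqrt L)$, the second moment is therefore at most $1+e^{-\delta\sqrt L}$. The Cauchy--Schwarz inequality and Step 3 now prove the claim.
\end{proof}

\subsection{Loss of memory along a forest}\label{sec:tree}

Let $c_*^2$ be the maximum of $\E\tau^2+1/(N-1)$ over all pairs and signs. By Lemma \ref{lem:caps}, $c_*=(1+o(1))c$.

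\begin{lemma}\label{lem:tree}
Let $F$ be a rooted signed forest with $Z_h$ vertices at depth $h$. Run \eqref{eq:child} from two arbitrary assignments of vectors to the roots. For $0<a\le1/(2N)$, the two laws of the vectors at depth $2\ell$ are within total variation
\[
Z_{2\ell}\,(Na)^\ell+\frac4a\Big(\sum_{h=\ell+1}^{2\ell}Z_h\,c_*^{2(h-1)}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{1. A contracting coupling.}
Suppose that a vertex has vectors $x,x'$ in the two copies. Let $O$ be the rotation of a plane containing them that sends $x$ to $x'$ and fixes the orthogonal complement. Let $\Pi$ be the projection onto this plane. Give each child the vectors $y$ and $y'=Oy$, with $y$ as in \eqref{eq:child}. Then $|y-y'|=|x-x'|\,|\Pi y|$, and
\[
\E|\Pi y|^2=\E\tau^2+\frac{\E(1-\tau^2)}{N-1}\le c_*^2 .
\]
So $\E|\xi_v-\xi_v'|^2\le4c_*^{2h}$ for a vertex $v$ at depth $h$. Each edge has the same value of $\tau$ in both copies.

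\textbf{2. Smooth edges.}
A cap has a sharp boundary, so we smooth it before passing from squared distance to total variation. For an edge with sign $\pm$ and threshold $t$, let $\chi(u)=\min\{1,(\pm u-t)_+/a\}$. Mark the edge \emph{smooth}, in both copies, with probability $\chi(\tau)^2$. The marks are independent. By Lemma \ref{lem:caps}(c), an edge fails to be smooth with probability at most $Na$.

Given that the edge is smooth, the child has density $\chi(\ip xy)^2/Z$, with $Z\ge\Phi_N(t)/2$. The squared Hellinger distance between these laws for parents $x$ and $x'$ is
\begin{equation}\label{eq:hell}
\frac1Z\int\big(\chi(\ip xy)-\chi(\ip{x'}y)\big)^2\,dy\le\frac{2\Phi_N(t)}Z\cdot\frac{|x-x'|^2}{a^2}\le\frac{4|x-x'|^2}{a^2}.
\end{equation}

\textbf{3. A cutset.}
Call an edge a \emph{gate} if it is the first smooth edge below depth $\ell$ on its path from the root. Except with probability $Z_{2\ell}(Na)^\ell$, every vertex at depth $2\ell$ lies below a gate.

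Condition on the marks, and on both copies of the vectors at all vertices that are not below a gate. In each copy, the lower endpoints of the gates are independent and have the smooth densities above. The vectors at depth $2\ell$ are obtained from them by the same Markov kernel in both copies. So the conditional total variation is at most the square root of the sum of \eqref{eq:hell} over the gates. Enlarge this sum to all edges between depths $\ell$ and $2\ell$. Taking expectations, and using Jensen's inequality and Step 1, gives the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decouple}}\label{sec:combine}

Order the vertices. Fix a vertex $o$, and let $V$ be the set of earlier vertices. Let $S_o=(A_{oj})_{j\in V}$, and let $A_V$ be the graph induced on $V$. By rotation invariance, the entries of $S_o$ are independent. The chain rule therefore gives
\[
\KL(\operatorname{Law}(A)\,\|\,\Q)=\sum_oI(S_o;A_V).
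\]
We first bound the total variation $\epsilon_o$ between the law of $(S_o,A_V)$ and the product of its marginals. Note that induced subgraphs inherit the hypotheses of the theorem.

Let $F$ range over the small signed trees in $V\cup\{o\}$ that are rooted at $o$ and have depth at most $2\ell+1$. Let $I$ be the set of vertices of $F$ at depth at most $2\ell$, and let $\mathcal E_F$ be the event in Lemma \ref{lem:nonedges}. These events are disjoint.

Their union has $\Q$-probability one up to a negligible error. To see this, note that under $\Q$ the expected number of paths from $o$ of length at most $2\ell+1$ is at most $\Delta^{2\ell+2}=\exp(O(\ln^3L))$. By Markov's inequality, the ball of radius $2\ell+1$ has too many vertices with negligible probability. Counting paths that close up shows that it contains a cycle with probability at most $n^{-1+o(1)}$. Expected degrees are at most $DL^{-1/4}$, so the endpoint of a given path has degree above $D$ with conditional probability at most $e^{-\sqrt L}$.

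Apply Lemma \ref{lem:nonedges} twice: to $(F,I)$ in $V\cup\{o\}$, and to $(F-o,I\setminus\{o\})$ in $V$. Multiply the second bound by the probability that $S_o$ takes the value prescribed by $F$. The prefactor is then $\Q[\mathcal E_F]$ in both bounds. In both cases the remaining edges are generated in the same way from $(\xi_j)_{j\notin I}$. Use the first bound for an arbitrary event under the joint law, and the second for its complement under the product law. Adding them and summing over $F$ gives
\[
\epsilon_o\le\sum_F\Q[\mathcal E_F]\,\epsilon_F+\text{negligible},
\]
where $\epsilon_F$ is the total variation between the laws of $(\xi_j)_{j\notin I}$ under $\nu_F$ and $\nu_{F-o}$.

These two laws differ only in how the roots of $F-o$ are drawn, so Lemma \ref{lem:tree} bounds $\epsilon_F$. Take $a=1/(N\Delta^4)$. The $\Q$-average of $Z_h(F-o)$ is at most $(P^{h+1}\one)_o\le\Delta\|P\|^h$, because each row of $P$ has norm at most $\Delta/\sqrt n$. Also $\|P\|\le\Delta$. By Jensen's inequality,
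\[
\sum_F\Q[\mathcal E_F]\,\epsilon_F\le\Delta^{1-2\ell}+4N\Delta^5\sqrt\ell\,\big(c_*^2\|P\|\big)^{\ell/2}.
\]
If $N\le(3L\Delta)^2$, use $c_*^2\|P\|\le1-\varepsilon/2$. Otherwise use $c_*^2\|P\|\le3L\Delta/N\le N^{-1/2}$. In both cases the right side is negligible, and so is $\epsilon_o$.

Finally, let $f$ be the density of the joint law of $(S_o,A_V)$ relative to the product law. It is at most the inverse of the probability of the value of $S_o$, so $\ln f\le Y:=2L\deg(o)+2\Delta$. Since $f\ln f\le(f-1)_+(1+Y)$, the Cauchy--Schwarz inequality gives
\[
I(S_o;A_V)\le\epsilon_o^{1/2}\,\big(\E(1+Y)^2\big)^{1/2}.
\]
This is negligible, uniformly in $o$. \qed

\section{Analysis of the correlation network}\label{sec:network}

In this section each edge may be retained independently with probability $\zeta$. We write $d^\pm$ and $d$ for the levels after this thinning, so that $\zeta\Phi_T(r^\pm)=d^\pm/n$ and $1/K\le d^\pm\le d^\pm/\zeta\le L^K$. All estimates are uniform in $\sigma$ and in the pair $i\ne j$.

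\subsection{Conditioning on the signal space}

Split $x_i=u_i+w_i$, where $u_i=\mu_{\sigma(i)}+g_i$ lies in the span of the signals and $w_i$ lies in its orthogonal complement. The complement has dimension $N\ge T-k$, and $g_i$ is a standard Gaussian vector of dimension at most $k$. Put
\[
\xi_i=w_i/|w_i|,\qquad v_i=u_i/|w_i|,\qquad a_i=\sqrt{cT}\,v_i .
\]
The $\xi_i$ are independent, uniform on $S^{N-1}$, and independent of $\mathcal V=(\sigma(i),u_i,|w_i|)_{i\le n}$. Moreover, $\pm R_{ij}\ge r^\pm$ holds exactly when
\begin{equation}\label{eq:thresholds}
\pm\ip{\xi_i}{\xi_j}\ \ge\ t_{ij}^\pm:=r^\pm\sqrt{(1+|v_i|^2)(1+|v_j|^2)}\mp\ip{v_i}{v_j}.
\end{equation}
Given $\mathcal V$, the network is thus a signed spherical graph with $p^\pm_{ij}=\zeta\Phi_N(t_{ij}^\pm)$.

Fix $B\ge K+3$. Call $i$ \emph{typical} if $|g_i|^2\le16B\ln L$ and $|w_i|^2\ge T/2$. This fails with probability $O(L^{-4B})$. Let $\one_{ij}$ be the indicator that both $i$ and $j$ are typical. Let $A'$ be the graph whose entries are independent given $\mathcal V$ and equal $\pm1$ with probabilities $p_{ij}^\pm\one_{ij}$.

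\begin{proposition}\label{prop:reduce}
Suppose that $d\beta^2=O(1)$ and $\limsup dc^2<1$.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $q$, $\ \big\|\one_{ij}\big(np^\pm_{ij}/d^\pm-e^{\pm c\ip{u_i}{u_j}}\big)\big\|_q=o(\beta)$.
\item There is a coupling, conditionally on $\mathcal V$, with $\E\dist(A,A')=O(nL^{-B})$.
\item Let $\Q_{\sigma,u}$ be a product law with edge probabilities $q^\pm_{ij}=q^\pm_{ij}(\sigma,u)$. Suppose that $\delta\le nq^\pm_{ij}/d^\pm\le C$ and $\|\one_{ij}\,n(p_{ij}^\pm-q_{ij}^\pm)/d^\pm\|_2=o(d^{-1/2})$. Then
\[
\E\,\KL\big(\operatorname{Law}(A\mid\sigma,u)\,\big\|\,\Q_{\sigma,u}\big)=o(n).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part (a).}
Call $i$ \emph{regular} if $|g_i|^2\le20L$ and $|w_i|^2\ge T/2$. This fails with probability $O(n^{-5})$. A regular vertex has
\begin{equation}\label{eq:asize}
|a_i|^2\le4\beta+4c|g_i|^2=o(L),\qquad |v_i|^2=\frac{c|a_i|^2}{2L}=o(c).
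\end{equation}
For regular $i$ and $j$, it follows that
\[
t^\pm_{ij}-r^\pm=\mp\ip{v_i}{v_j}+O(c|v_i|^2+c|v_j|^2)=o(c).
\]
By Lemma \ref{lem:caps}, the derivative of $-\ln\Phi_N$ is $(1+o(1))cT$ between $r^\pm$ and $t_{ij}^\pm$, and $\Phi_N(r^\pm)/\Phi_T(r^\pm)=1+O(c^2)$. Hence, uniformly over regular pairs,
\begin{equation}\label{eq:expand}
\ln\big(np_{ij}^\pm/d^\pm\big)=\pm\ip{a_i}{a_j}+o(1)\big(|a_i|^2+|a_j|^2+c\big).
\end{equation}
Now $a_i=\sqrt c\,u_i\cdot\sqrt T/|w_i|$, and $\sqrt T/|w_i|\to1$ in probability. Since $c\le\beta$, the difference in (a), divided by $\beta$, tends to zero in probability. By \eqref{eq:asize}, it is dominated by $C(1+|g_i|^2+|g_j|^2)e^{Cc(|g_i|^2+|g_j|^2)}$. Each fixed moment of this bound stays bounded, because $c\to0$. This proves (a).

\textbf{Part (b).}
By \eqref{eq:expand}, regular pairs satisfy
\begin{equation}\label{eq:dominate}
np_{ij}\le(1+o(1))\,d\,e^{|a_i|^2}e^{|a_j|^2}.
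\end{equation}
By the Cauchy--Schwarz inequality, the expected number of edges at atypical vertices is $O(ndL^{-2B})=O(nL^{-B})$.

Typical vertices have $e^{|a_i|^2}=L^{o(1)}$, so typical pairs have $np_{ij}^\pm=d^\pm L^{o(1)}$. Thus the graph on the typical vertices satisfies the entrywise and row sum hypotheses of Theorem \ref{thm:decouple}, with $K+1$ in place of $K$. For the spectral hypothesis, \eqref{eq:asize} and \eqref{eq:dominate} give
\[
\|P\|\le(1+o(1))\,d\,e^{8\beta}\cdot\frac1n\sum_{i\text{ typical}}e^{8c|g_i|^2}.
\]
The summands are at most $L$ and have mean at most $1+o(1)$. By Hoeffding's inequality, their average is at most $1+o(1)$ outside an event of probability $O(n^{-4})$. Also $dc^2(e^{8\beta}-1)\le Cc\,d\beta^2\to0$. So $c^2\|P\|\le1-\varepsilon$ outside that event, for some constant $\varepsilon>0$. Theorem \ref{thm:decouple} and Lemma \ref{lem:marton} now give (b).

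\textbf{Part (c).}
By convexity, we may condition on $\mathcal V$. The conditional relative entropy never exceeds $2Ln^2$, so the exceptional event above contributes $o(1)$.

Outside that event, consider first the typical pairs. Their relative entropy is the quantity bounded in Theorem \ref{thm:decouple}, plus the sum of the relative entropies of the marginals. Bounding each marginal term by the $\chi^2$-divergence, the expectation of this sum is at most
\[
C\sum_{i<j}\sum_\pm\frac n{d^\pm}\,\E\big[\one_{ij}(p^\pm_{ij}-q^\pm_{ij})^2\big]=o(n).
\]
By the chain rule, the other pairs add at most the expectation of minus the logarithm of their $\Q_{\sigma,u}$-probability. This costs at most $2L$ per edge and $Cd/n$ per non-edge. The expected total is $O(nL^{1-B})=o(n)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:limit} and Corollary \ref{cor:info}}

The hypotheses give $c=o(d^{-1/2})$ and $\beta=O(d^{-1/2})$. The difference $c\ip{u_i}{u_j}-c\ip{\mu_{\sigma(i)}}{\mu_{\sigma(j)}}$ has $L^q$ norm $O(\sqrt{c\beta})=o(d^{-1/2})$ for every fixed $q$. By H\"older's inequality, the same holds for the difference of the exponentials. Together with Proposition \ref{prop:reduce}(a), this shows that the probabilities \eqref{eq:ssbm} satisfy the hypothesis of part (c). Averaging over $u$ gives $\KL(\Prob_\sigma\|\Q_\sigma)=o(n)$ by convexity. Lemma \ref{lem:marton} gives the coupling. This proves the theorem.

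The statement on posteriors follows from the chain rule. For the mutual information, put $G(\sigma,A)=\ln(\Q[A\mid\sigma]/\Q[A])$. Then
\[
I_\Prob(\sigma;A)=\E_\Prob G+\KL(\Prob\|\Q)-\KL(\Prob_A\|\Q_A)=\E_\Prob G+o(n),\qquad I_\Q(\sigma;A)=\E_\Q G .
\]
Changing one entry of $A$ multiplies every ratio $\Q[A\mid\sigma']/\Q[A\mid\sigma]$ by $e^{O(\beta)}$, so it changes $G$ by $O(\beta)$. The coupling gives $|\E_\Prob G-\E_\Q G|=o(\beta n\sqrt d)=o(n)$. \qed

\section{The threshold for two clusters}\label{sec:two}

We may assume that $\mu\ne0$, and regard $u_i=\sigma_i|\mu|+g_i$ as a scalar. Put
\[
\psi_i=\frac{u_i}{\sqrt{1+|\mu|^2}},\qquad\theta=\tanh\beta,\qquad\db=d\cosh\beta,\qquad\lambda=\db\,\theta .
\]
Then $\Lambda=\db\theta^2=\lambda^2/\db$ and $cu_iu_j=\beta\psi_i\psi_j$. The $\psi_i$ are independent and symmetric, with $\E\psi_i^2=1$ and $\E e^{y\psi_i}\le e^{y^2/2}$ for all $y$. Since $\beta^2/(\sinh\beta\tanh\beta)=1+O(\beta^2)$,
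\begin{equation}\label{eq:dc}
dc^2=\frac{\Lambda}{(1+|\mu|^2)^2}+O(\Lambda c^2).
\end{equation}
Under the hypotheses of Proposition \ref{prop:reduce}, for every fixed $q$,
\begin{equation}\label{eq:rankone}
\big\|\one_{ij}\big(2np^\pm_{ij}/\db-1\mp\theta\psi_i\psi_j\big)\big\|_q=o(\theta).
\end{equation}
To see this, use part (a) of that proposition and pass to a subsequence on which $\beta$ converges. If $\beta\to0$, then \eqref{eq:rankone} follows from a Taylor expansion. Otherwise $|\mu|\to\infty$, so $\psi_i-\sigma_i\to0$ in every $L^q$, and we use $e^{\pm\beta\sigma_i\sigma_j}=\cosh\beta\,(1\pm\theta\sigma_i\sigma_j)$.

\subsection{Proof of Theorem \ref{thm:threshold}(i)}\label{sec:lower}

Suppose first that $|\mu|\to0$. Even given the series themselves, the labels are independent with means $\tanh\ip\mu{x_i}$, and these means tend to zero in $L^1$. So every estimator fails.

Now suppose that $\limsup\Lambda<1$. By \eqref{eq:dc}, Proposition \ref{prop:reduce} applies. Let $\phi_i$ be $\psi_i$ clipped to $[-\theta^{-1/4},\theta^{-1/4}]$. In both cases considered above, $\phi_i-\psi_i\to0$ in every $L^q$. By symmetry, $\E e^{y\phi_i}\le e^{y^2/2}$ still holds. Let $\Q$ give $(\sigma,u)$ its true law and draw the edges independently with
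\[
q^\pm_{ij}=\frac{\db}{2n}\,(1\pm\theta\phi_i\phi_j).
\]
Here $|\theta\phi_i\phi_j|\le\sqrt\theta$, which is bounded away from one. By \eqref{eq:rankone} and Proposition \ref{prop:reduce}(c), the joint laws of $(\sigma,u,A)$ satisfy $\KL(\Prob\|\Q)=o(n)$.

It suffices to consider a deterministic estimator $\hat\sigma$. Fix $\epsilon>0$, and fix $b>1$ with $b^2\limsup\Lambda<1$. Let
\[
\mathcal E=\big\{\ip\sigma{\hat\sigma(A)}\ge\epsilon n,\ \ |\phi|^2\le bn\big\}.
\]
We show that $\Q[\mathcal E]\le e^{-\delta n}$.

Let $\Q_0$ be the product law with $q_{ij}^\pm=\db/(2n)$. Given $\phi$, the $\Q$-law of $A$ has density $f_\phi=\prod_{i<j}(1+\theta A_{ij}\phi_i\phi_j)$ relative to $\Q_0$, and
\[
\E_0[f_\phi f_{\phi'}]=\prod_{i<j}\Big(1+\frac\Lambda n\phi_i\phi_j\phi'_i\phi'_j\Big)\le\exp\Big(\frac{\Lambda\ip\phi{\phi'}^2}{2n}\Big).
\]
Put $Z(A)=\E_{\sigma,u}[f_\phi(A)\one_{\mathcal E}]$, so that $\Q[\mathcal E]=\E_0Z$. Two independent samples from any law supported on $\{\ip\sigma{\hat\sigma}\ge\epsilon n\}$ have $\E\ip\sigma{\sigma'}\ge\epsilon^2n$. So they satisfy $\ip\sigma{\sigma'}\ge\epsilon^2n/2$ with probability at least $\epsilon^2/2$. Apply this to the prior reweighted by $f_\phi\one_{\mathcal E}/Z$. It gives
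\[
\Q[\mathcal E]^2\le\E_0Z^2\le\frac2{\epsilon^2}\,\E\Big[e^{\Lambda\ip\phi{\phi'}^2/(2n)};\ |\phi|^2\le bn,\ \ip\sigma{\sigma'}\ge\tfrac{\epsilon^2n}2\Big],
\]
where the two copies are independent samples from the prior.

Given $\phi$ with $|\phi|^2\le bn$, the variable $\ip\phi{\phi'}/\sqrt n$ is sub-Gaussian with variance proxy $b$. So the $b$-th moment of the exponential is at most $(1-b^2\Lambda)^{-1/2}$. The event $\ip\sigma{\sigma'}\ge\epsilon^2n/2$ is exponentially unlikely. H\"older's inequality gives $\Q[\mathcal E]\le e^{-\delta n}$.

By \eqref{eq:transfer}, $\Prob[\mathcal E]\to0$. Also $|\phi|^2\le|\psi|^2\le bn$ with probability tending to one. The same argument applies to $-\hat\sigma$, and $\epsilon$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:threshold}(ii)}

\paragraph{1. Thinning.}
Fix $\Lambda_0$ with $1<\Lambda_0<\min\{\liminf\Lambda,\ \liminf(1+|\mu|^2)^2\}$. Retain each edge with probability $\zeta$, where $\zeta d$ is the smallest number in $[2,d]$ with $\zeta d\sinh\beta\tanh\beta\ge\Lambda_0$. From now on, all parameters refer to the thinned graph. Then $d\ge2$ and $\Lambda_0\le\Lambda\le C$.

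Either $d=2$ or $\Lambda=\Lambda_0$. So \eqref{eq:dc} gives $\limsup dc^2<1$, and Proposition \ref{prop:reduce} applies. By \eqref{eq:rankone}, in every $L^q$,
\begin{equation}\label{eq:moments}
\one_{ij}\,np_{ij}/\db\to1,\qquad \one_{ij}\,n(p^+_{ij}-p^-_{ij})/\lambda-\psi_i\psi_j\to0 .
\end{equation}
Also $m:=\E\sigma_i\psi_i=|\mu|/\sqrt{1+|\mu|^2}$ is bounded away from zero.

\paragraph{2. A quadratic form that is negative on the labels.}
For a signed graph $A$, let $A^{(h)}_{ij}$ be the sum of the signs of the non-backtracking walks of length $h$ from $i$ to $j$. Then $A^{(2)}=A^2-\Db$, and for $h\ge2$,
\begin{equation}\label{eq:recursion}
AA^{(h)}=A^{(h+1)}+(\Db-I)A^{(h-1)} .
\end{equation}
For constants $t<1$ and $h\ge2$ to be chosen, put $s=t\lambda$ and
\[
H(A)=(s^2-1)I+\Db-sA,\qquad M(A)=\frac{A^{(h)}H(A)A^{(h)}}{\db\,\lambda^{2h}} .
\]
The Bethe Hessian $H$ is congruent to $L_\gamma-(1-1/s)I$, where $L_\gamma$ is the regularized Signed Laplacian of \cite{CSST21} with $\gamma^+=\gamma^-=(s^2-1)/2$.

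\begin{lemma}\label{lem:test}
There are constants $t\in(\Lambda_0^{-1/2},1)$, $h$, $\kappa>0$ and $C_1$, not depending on $B$, such that with probability bounded away from zero,
\[
\sigma^\top M(A')\sigma\le-2\kappa n\qquad\text{and}\qquad|M(A')\sigma|^2\le C_1n/2 .
\]
\end{lemma}

\begin{proof}
Work in $A'$ and put $y_h=A'^{(h)}\sigma/\lambda^h$. For $h'\in\{h-1,h,h+1\}$, expand $\E\ip{y_h}{y_{h'}}$ over pairs of non-backtracking walks with a common starting point. Pairs whose union contains a cycle contribute $L^{O(1)}$ in total.

In every other pair, both walks are paths that share their first $j$ edges and then separate. Apply \eqref{eq:moments} and H\"older's inequality. A shared edge has weight $\db/n$. An unshared edge $ii'$ has weight $\lambda\psi_i\psi_{i'}/n$, and these edges form a path between the two endpoints. Each interior vertex of that path gives $\E\psi^2=1$, and each endpoint gives $m$. So the pairs with a given $j<\min\{h,h'\}$ contribute $n(m^2\Lambda^{-j}+o(1))$, and those with $j=\min\{h,h'\}$ contribute $O(n\Lambda^{-h})$.

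The starting point meets two edges of the union if $j=0$, and one otherwise. Inserting $\Db-I$ therefore multiplies the $j$-th term by $\db+\one\{j=0\}$. With $S=\Lambda/(\Lambda-1)$, and up to errors $O(\Lambda^{-h})+o(1)$,
\[
\frac1n\E\ip{y_h}{y_{h'}}=m^2S,\qquad\frac1{n\db}\E\ip{y_h}{(\Db-I)y_{h'}}=m^2\Big(S+\frac1\db\Big).
\]
Using \eqref{eq:recursion}, we obtain
\[
\frac1n\E\,\sigma^\top M(A')\sigma=m^2(1-t)\Big(S+\frac1\db-t\Lambda S\Big)+O(\Lambda^{-h})+o(1).
\]
At $t=1$, the last bracket equals $1/\db-\Lambda\le-1/2$. Choose $t$ close to one, and then $h$ large. The expectation is then at most $-4\kappa$ for some constant $\kappa>0$.

By \eqref{eq:recursion}, $M(A')$ is a polynomial in $A'/\sqrt{\db}$ and $\Db/\db$, with bounded degree and bounded coefficients. Expand $\E|M(A')\sigma|^2$, writing $\Db_{ii}=\sum_jA_{ij}'^2$. Terms containing a cycle again contribute $L^{O(1)}$. In a term supported on a tree, an edge of odd multiplicity has weight $O(\lambda/n)=O(\sqrt{\db}/n)$ in every $L^q$. An edge of even multiplicity has weight $O(\db/n)$. Hence $\E|M(A')\sigma|^2=O(n)$.

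This also bounds the second moment of $\sigma^\top M(A')\sigma/n$. The Paley--Zygmund and Markov inequalities finish the proof.
\end{proof}

\paragraph{3. At most one negative direction.}

\begin{lemma}\label{lem:inertia}
The graph $A'$ can be coupled with a graph $A''$ so that $\E\dist(A',A'')=O(nL^{-B})$ and, with probability tending to one, $M(A'')$ has at most one negative eigenvalue.
\end{lemma}

\begin{proof}
Typical vertices have $|a_i|\le\sqrt{\ln L}$. By \eqref{eq:thresholds} and \eqref{eq:hazard}, $\ln p^\pm_{ij}$ is an $L$-Lipschitz function of $(a_i,a_j)$ in this range. Round each $a_i$ to the grid $L^{-2B}\mathbb Z$. This creates at most $L^{2B+1}$ classes. Discard the classes with fewer than $nL^{-5B}$ members. On the remaining vertices, let $A''$ have independent entries with the probabilities given by the rounded values. The bound on $\E\dist(A',A'')$ follows because $np_{ij}\le L^{K+1}$ and $B\ge K+3$.

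We check the hypotheses of Theorem \ref{thm:SM}, conditionally on $\mathcal V$. The matrices $E$ and $P$ of $A''$ are constant on blocks. So their ranks are at most $L^{2B+1}$, and their unit eigenvectors with nonzero eigenvalues have entries at most $L^{3B}/\sqrt n$. By \eqref{eq:moments}, in probability,
\[
\big\|E-\tfrac\lambda n\psi\psi^\top\big\|_F=o(\lambda),\qquad\big\|P-\tfrac{\db}n\one\one^\top\big\|_F=o(\db).
\]
Thus $E$ has one eigenvalue $(1+o(1))\lambda$, its other eigenvalues are $o(\sqrt{\db})$, and $\|P\|=(1+o(1))\db$.

It remains to bound the row sums of $P$ from below. Condition on $x_i$, and split $x_j$ into its components along and orthogonal to $x_i$. Removing the mean of the first component can only decrease the probability of an edge. The squared norm of the second is $\chi^2_{T-1+2J}$, where $J$ is Poisson with mean at most $|\mu|^2/2$. By Lemma \ref{lem:caps}(d), with $r=r^\pm$,
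\[
n\,\E[p_{ij}\mid v_i]\ge2n\zeta\,\E\,\Phi_{T+2J}(r)\ge d\,(1-c^2|\mu|^2)=(1-o(1))\,d .
\]
For typical $i$, the contribution of atypical $j$ is $o(1)$ by \eqref{eq:dominate}. By Hoeffding's inequality, with probability tending to one, all row sums over typical vertices are at least $(1-o(1))d$. Rounding and discarding change them by $o(1)$. Since $d\ge2$, they exceed one.

Now $s=t\sqrt{\Lambda\db}$ and $t\sqrt{\Lambda_0}>1$. By Theorem \ref{thm:SM}, the non-backtracking matrix of $A''$ has at most one eigenvalue in $(s,\infty)$. By \eqref{eq:ihara}, $H(A'')$ has at most one negative eigenvalue. Restoring the other vertices as isolated vertices does not change this. The same bound then holds for $M(A'')$.
\end{proof}

\paragraph{4. The algorithm.}
After thinning, delete all edges at vertices of degree above $2L^{K+2}$. Call the result $\hat A$, and put $M=M(\hat A)$. By semidefinite programming, find a matrix $X$ with
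\begin{equation}\label{eq:sdp}
X\succeq0,\qquad X_{ii}\le1,\qquad\operatorname{Tr}(MX)\le-\kappa n,\qquad\operatorname{Tr}(MXM)\le C_1n .
\end{equation}
If there is none, output arbitrary labels. Otherwise put $Y=MXM$ and $C_2=(2C_1/\kappa)^2$. Set to zero the rows and columns of $Y$ with $Y_{ii}>C_2$, divide by $C_2$, and raise the diagonal entries to one. Call this matrix $Y'$. Output the signs $\hat\sigma$ of a sample from $N(0,Y')$.

\paragraph{5. Analysis.}
With probability tending to one, $A'$ and $A''$ have maximum degree at most $L^{K+2}$. In that case, at least half of the edges at each trimmed vertex are absent from $A'$, so $\dist(\hat A,A')\le5\dist(A,A')$.

Consider graphs of maximum degree at most $2L^{K+2}$. For some $C_3$ depending only on $h$ and $K$, the absolute row sums of $M(\cdot)$ are at most $L^{C_3}$, and
\[
\sum_{i,j}|M(A_1)_{ij}-M(A_2)_{ij}|\le L^{C_3}\dist(A_1,A_2).
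\]
Take $B>2C_3+K+3$. By Proposition \ref{prop:reduce}(b) and Lemma \ref{lem:inertia}, the matrices $M$, $M(A')$ and $M''=M(A'')$ are within $o(nL^{-C_3})$ of each other in this entrywise norm, with probability tending to one.

Work on the intersection of these events with those of Lemmas \ref{lem:test} and \ref{lem:inertia}. Its probability is bounded away from zero. On it, $\sigma\sigma^\top$ satisfies \eqref{eq:sdp} with slack in the last two constraints, and $\sigma^\top M''\sigma\le-(2\kappa-o(1))n$.

Since $M''$ has only one negative eigenvalue, its quadratic form is nonnegative on the vectors that are $M''$-orthogonal to $\sigma$. Apply this to $x-\frac{x^\top M''\sigma}{\sigma^\top M''\sigma}\sigma$. We obtain the reversed Cauchy--Schwarz inequality
\[
(x^\top M''\sigma)^2\ge(\sigma^\top M''\sigma)(x^\top M''x)\qquad\text{for all }x\in\R^n .
\]
Write a solution $X$ of \eqref{eq:sdp} as a sum of matrices $xx^\top$. Then
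\[
\sigma^\top M''XM''\sigma\ge(\sigma^\top M''\sigma)\operatorname{Tr}(M''X)\ge(2\kappa^2-o(1))\,n^2 .
\]
Since $|X_{ij}|\le1$, replacing $M''$ by $M$ costs $o(n^2)$. Hence $\sigma^\top Y\sigma\ge\kappa^2n^2$.

Write $Y$ as the Gram matrix of vectors $\omega_i$, so that $|\sum_i\sigma_i\omega_i|\ge\kappa n$. The removed indices have $\sum|\omega_i|\le C_1n/\sqrt{C_2}=\kappa n/2$. Therefore $\sigma^\top Y'\sigma\ge\kappa^2n^2/(4C_2)$. The entrywise arcsine satisfies $\arcsin[Y']\succeq Y'$ \cite{Nes98}. Averaging over the Gaussian sample,
\[
\E\ip\sigma{\hat\sigma}^2=\frac2\pi\,\sigma^\top\arcsin[Y']\,\sigma\ge\frac{\kappa^2n^2}{2\pi C_2}.
\]
Since $|\ip\sigma{\hat\sigma}|\le n$, this proves weak recovery. \qed

\begin{remark}\label{rem:sharp}
Let $d\to\infty$ and $dc^2\to\alpha\in(0,\infty)$. Choose a constant $|\mu|>0$ with $\alpha|\mu|^4<1<\alpha(1+|\mu|^2)^2$. In the correlation network, the algorithm above attains a constant overlap with constant probability. In the block model \eqref{eq:ssbm}, the argument of Section \ref{sec:lower} with $\phi=\sigma$ shows that this event is exponentially unlikely. By \eqref{eq:transfer}, $\E_\sigma\KL(\Prob_\sigma\|\Q_\sigma)\ge\delta n$.
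\end{remark}

\section{Concluding remarks and future research directions}\label{sec:conclusion}

The SSBM is an accurate model for clustering a sparse correlation network when $T\gg d\ln n$. At $T\asymp d\ln n$, the dependence between edges changes the threshold, and it does so in favour of recovery.

The results have clear limits. They assume Gaussian white noise, at most polylogarithmic levels $d$, and $T\gg\ln n$. The assumption $\beta=O(1)$ restricts them to weak correlations, of order at most $(T\ln n)^{-1/2}$, which is the scale of the threshold. Polynomial degrees, serially dependent noise and the regime $T\asymp\ln n$ are not treated here, and neither is the exact threshold for $k\ge3$ when $T\asymp d\ln n$. Our algorithm uses a semidefinite program and knows the model parameters. We have not shown that an eigenvector of the regularized Signed Laplacian alone attains the threshold in this model.

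\appendix

\section{Estimates for spherical caps}

The inner product of two uniform unit vectors has density $f_N(t)=C_N(1-t^2)^{(N-3)/2}$. The constants $C_N\asymp\sqrt N$ are increasing, with $C_{N+1}/C_N=1+O(1/N)$. We use the standard bound
\begin{equation}\label{eq:tail}
\Phi_N(t)\le e^{-Nt^2/2},\qquad t\ge0 .
\end{equation}
Integration by parts gives
\[
\Phi_N(t)=\frac{(1-t^2)f_N(t)}{(N-1)t}-\int_t^1\frac{(1-y^2)f_N(y)}{(N-1)y^2}\,dy .
\]
The last integral lies between $0$ and $\Phi_N(t)/((N-1)t^2)$. Hence, for $0<t<1$,
\begin{equation}\label{eq:hazard}
\frac{(N-1)t}{1-t^2}\le\frac{f_N(t)}{\Phi_N(t)}\le\frac{(N-1)t+1/t}{1-t^2}.
\end{equation}

\begin{lemma}\label{lem:caps}
Let $c=\sqrt{2L/N}\to0$ and $\Phi_N(t)=n^{-1+o(1)}$. Let $\tau$ have density $f_N$ conditioned on $[t,1]$. Then, for large $n$:
\begin{enumerate}[label=(\alph*)]
\item $t=(1+o(1))c$, and $f_N/\Phi_N=(1+o(1))cN$ at all points $(1+o(1))c$;
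\item $\Phi_N(t+y)\le\Phi_N(t)e^{-(N-1)ty}$ for $y\ge0$, so that $\E\tau^2=(1+o(1))c^2$ and $\Prob[\tau>2c]\le1/n$;
\item $\Prob[\tau\le t+a]\le Na$ for $a>0$;
\item $\Phi_{N+j}(t)\ge(1-jc^2)\Phi_N(t)$ for all $j\ge0$, and $\Phi_{N+j}(t)/\Phi_N(t)=1+O(c^2)$ for bounded $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:hazard}, $\Phi_N(yc)=n^{-y^2+o(1)}$ for each fixed $y>0$. This and \eqref{eq:hazard} give (a). Integrating the lower bound in \eqref{eq:hazard} gives (b). Part (c) follows from (a), since $f_N$ decreases on $[0,1]$. For (d), use the identity $\Phi_{N+j}(t)/\Phi_N(t)=(C_{N+j}/C_N)\,\E(1-\tau^2)^{j/2}$ together with (b).
\end{proof}

\section{Summary of main technical tools}\label{app:tools}

\paragraph{Relative entropy.}
For any event $\mathcal E$, the data processing inequality gives
\begin{equation}\label{eq:transfer}
\Prob[\mathcal E]\,\ln(1/\Q[\mathcal E])\le\KL(\Prob\|\Q)+\ln2 .
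\end{equation}
The next lemma is a sparse form of Marton's coupling argument \cite{Mar86}.

\begin{lemma}\label{lem:marton}
Let $\Q$ be a product law on signed graphs with $m$ edges in expectation. Let $\Prob$ be any law, and put $\mathcal K=\KL(\Prob\|\Q)$. Then there is a coupling with $\E\dist\le\mathcal K+2\sqrt{m\mathcal K}$.
\end{lemma}

\begin{proof}
Reveal the entries in order. Couple the conditional $\Prob$-law $p$ of each entry optimally with its $\Q$-law $q$. They disagree with probability at most
\[
\sum_\pm|p^\pm-q^\pm|\le\sum_\pm\Big[\big(\sqrt{p^\pm}-\sqrt{q^\pm}\big)^2+2\sqrt{q^\pm}\,\big|\sqrt{p^\pm}-\sqrt{q^\pm}\big|\Big]
\le\KL(p\|q)+2\sqrt{(q^++q^-)\KL(p\|q)} .
\]
Sum over the entries, and use the chain rule and the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Least singular value.}
A standard Gaussian matrix with $N-1$ rows and $o(N)$ columns has all its singular values in $[0.9\sqrt N,1.1\sqrt N]$, except with probability $e^{-\delta N}$ \cite[Theorem II.13]{DS01}. After its columns are normalized, its least singular value is at least $1/2$.

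\paragraph{The non-backtracking spectrum.}
The non-backtracking matrix of a signed graph is indexed by directed edges, with $\mathcal B_{ij,i'j'}=A_{i'j'}\one\{i'=j,\ j'\ne i\}$. If the graph has $m$ edges, the signed Ihara--Bass formula (see \cite{SKLZ15}) reads
\begin{equation}\label{eq:ihara}
\det(sI-\mathcal B)=(s^2-1)^{m-n}\det\big((s^2-1)I+\Db-sA\big).
\end{equation}
The symmetric matrix on the right is positive definite for large $s$, and its eigenvalues can be chosen analytic in $s$. So, for $s>1$, its number of negative eigenvalues is at most the number of eigenvalues of $\mathcal B$ in $(s,\infty)$, counted with multiplicity.

\begin{theorem}[{Special case of \cite[Theorem 2]{SM22}}]\label{thm:SM}
Let $E$ and $P$ be symmetric $n\times n$ matrices. Let $A$ be a signed graph with independent entries, such that $\E A_{ij}=E_{ij}$ and $\E|A_{ij}|=P_{ij}$ for $i\ne j$. Suppose that:
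\begin{enumerate}[label=(\alph*)]
\item $n\max_{ij}P_{ij}$, the ranks of $E$ and $P$, and $\sqrt n\max_i|\varphi_i|$ for every unit eigenvector $\varphi$ of $E$ with nonzero eigenvalue, are all $L^{O(1)}$;
\item every row sum of $P$ is at least one;
\item one eigenvalue of $E$ has square at least $(1+\delta)\|P\|$, and all the others have square at most $\|P\|$.
\end{enumerate}
Then, with probability tending to one, all but one of the eigenvalues of $\mathcal B$ have modulus at most $(1+o(1))\|P\|^{1/2}$.
\end{theorem}

\end{document}
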